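\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\Drms}{\Delta_{\mathrm{rms}}}
\newcommand{\Hh}{H_{\mathrm{hub}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Optimal Training Time of Indirect-Communication Federated Learning for Every Route Plan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) trains one model on data that stay with many clients. Where no network reaches the clients, mobile transporters such as UAVs can carry the messages, as in the FedEx framework of Bian, Shen and Xu. Their convergence theorem assumes bounded gradients, and it charges for delay a time of order $\epsilon^{-3}$ times the root-mean-square round trip time (RTT) to reach an $\epsilon$-stationary point. We determine the optimal training time in this system, up to an absolute constant and for every route plan. For $N$ clients with $L$-smooth non-convex losses, initial gap $F$ and gradient variance $\sigma^2$, it is $\Theta(\Dmax+LFD\epsilon^{-2}+LF\sigma^2N^{-1}\epsilon^{-4})$. Here $\Dmax$ is the longest RTT, and the effective RTT $D$ is given by a small convex program. A new algorithm, FedEx-Predict, attains this time with no bound on the gradients or on the data heterogeneity. The matching lower bound holds for all randomized algorithms. Up to constants, $D$ lies between the weak-$\ell_1$ average $\Lambda$ of the clients' RTTs and $\Lambda\sqrt{\log\log N}$. Both ends are attained, so no algorithm can remove the iterated logarithm.
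\end{abstract}

\section{Introduction}
Federated Learning (FL) lets a population of devices fit a common model while each device keeps its own data \cite{fedavg}. Its running time is often decided by communication. This is especially so for sensors in remote areas, which may have no link to the server at all.

For such systems, Bian, Shen and Xu \cite{fedex} proposed FedEx, in which $K$ mobile transporters tour the clients and deliver models to them. Transporter $k$ serves $R_k$ of the $N$ clients and has round trip time (RTT) $\Delta_k$. Put $\Drms^2=\frac1N\sum_kR_k\Delta_k^2$. Suppose that the losses are $L$-smooth, the initial gap is at most $F$, and the stochastic gradients have variance at most $\sigma^2$ and second moment at most $G^2$. The main theorem of that work \cite[Theorem 2]{fedex} states that FedEx-Async with learning rate $\eta\le1/L$ satisfies
\begin{align*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x^t)\|^2\le\frac{4F}{\eta T}+44\eta^2G^2L^2\Drms^2+\frac{2L\eta\sigma^2}{N}.
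\end{align*}
For $\epsilon\le G$ and the best $\eta$, the right-hand side reaches $\epsilon^2$ after
\begin{align}
O\left(\frac{LFG\Drms}{\epsilon^3}+\frac{LF\sigma^2}{N\epsilon^4}\right)\label{old1}
\end{align}
time slots. Later methods with optimal time complexity under other assumptions, notably Amelie SGD \cite{amelie}, give in this system
\begin{align}
O\left(\frac{LF\Dmax}{\epsilon^2}+\frac{LF\sigma^2}{N\epsilon^4}\right),\qquad\Dmax=\max_k\Delta_k.\label{old2}
\end{align}
The first bound has the worse exponent, while the second pays for the slowest route at every step. Neither identifies the true cost of a given set of routes, which is the quantity that a route planner should minimize.

In this paper, we determine that cost. We define an \emph{effective RTT} $D$, which depends only on the numbers $R_k$ and $\Delta_k$, and prove that the optimal training time is
\begin{align}
T^*(\epsilon)=\Theta\left(\Dmax+\frac{LFD}{\epsilon^2}+\frac{LF\sigma^2}{N\epsilon^4}\right).\label{main}
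\end{align}
The difficulty is that routes of very different lengths interact. Adding up the costs of the different length scales overestimates the training time, and keeping only the worst scale underestimates it. Our contributions are the following.
\begin{itemize}
\item We propose FedEx-Predict, which uses the same tours as FedEx-Async and attains \eqref{main} without bounded gradients (Theorem~\ref{upper}). Its guarantees improve both \eqref{old1} and \eqref{old2}.
\item We prove a matching lower bound for every route plan and every randomized algorithm, even with messages of unlimited size (Theorem~\ref{lower}). No logarithmic gap remains.
\item We compare $D$ with simpler statistics (Lemma~\ref{Dlemma}). It is at most twice the mean RTT and can be smaller than $\Drms$ by a factor of order $\sqrt{N/\log\log N}$. It can exceed the cost of the worst single scale by a factor of order $\sqrt{\log\log N}$, and by no more.
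\end{itemize}
Section II reviews earlier work and Section III sets up the model. Section IV introduces $D$ and the algorithm. Section V states the two bounds, Section VI applies them to route planning, and Section VII concludes. All proofs are in the appendices.

\section{Related Work}
\textbf{FL via Indirect Communications}. The transporter model, the algorithms FedEx-Sync and FedEx-Async, and the idea of planning routes by minimizing a convergence bound are due to \cite{fedex}. That work proves upper bounds only. We keep its system and change the learning rule.

\textbf{Optimal Time Complexity}. The closest results are those of Tyurin and Richt\'arik for heterogeneous computation times \cite{malenia} and communication times \cite{amelie}. Their bounds for heterogeneous data are tight when only the average loss is assumed smooth. In \cite{fedex} and here, each local loss is smooth, which is why \eqref{old2} can be beaten. The more recent Ringleader ASGD \cite{ringleader} and Rescaled ASGD \cite{rescaled} also multiply $LF/\epsilon^2$ by the time of the slowest worker.

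\textbf{FL with Stale Gradients}. For homogeneous data, asynchronous SGD has guarantees that do not involve the maximum delay \cite{koloskova,mishchenko}. For heterogeneous data, a standard device is to store the last gradient of every client \cite{iag}. MIFA \cite{mifa} does so and, under further assumptions, obtains a non-convex rate whose leading term involves the mean of the clients' delay bounds.

\textbf{Model Prediction}. Computing gradients at an extrapolated model is a known remedy for staleness \cite{spectrain,kosson}, and our predictor is a form of the linear weight prediction of \cite{kosson}. Our correction term is a control variate in the spirit of \cite{scaffold}. The estimate \eqref{sq} in our analysis is a discrete form of a classical square-function inequality (see, e.g., \cite{dorronsoro}).

\textbf{Lower Bounds}. Non-convex functions that reveal coordinates one after another, and their random embedding with bounded queries, come from Carmon et al.\ \cite{carmon}. Splitting a chain between machines goes back to Arjevani and Shamir \cite{as}. We take the noise term of our lower bound from \cite{arjevani}. The new element of our construction is that it couples chains at all time scales through one clock.

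\section{Problem Formulation}
A server and $N\ge2$ clients wish to minimize
\begin{align*}
f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d.
\end{align*}
They start from $x^0=0$, where $f(x^0)-\inf f\le F$. Time is measured in slots. Client $i$ needs one slot to compute a stochastic gradient $\tilde\nabla f_i(x)$ at a point of its choice, and other computation is free.

A \emph{route plan} partitions the clients into $K$ nonempty routes of sizes $R_1,\dots,R_K$. If transporter $k$ leaves the server at time $t_0$, it meets each client $i$ of its route at time $t_0+o_i$ and returns at time $t_0+\Delta_k$. Here $\Delta_k\ge1$, and the offsets $o_i\in(0,\Delta_k)$ on a route are distinct. Information is exchanged only when a transporter is at one of its clients or at the server. The RTTs are given and include the transmission times (see Remark~\ref{payload}).

An algorithm may use arbitrary messages and shared randomness, and it may hold transporters at the server. Thus FedEx-Sync and FedEx-Async are both covered. At time $T$ the server outputs a point $\hat x$. We write $T^*(\epsilon)$ for the infimum of the times $T$ at which some algorithm guarantees $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on all instances, in all dimensions, that satisfy Assumptions~\ref{a1} and~\ref{a2} below.

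\section{FedEx-Predict: Delivering Predicted Models}
\subsection{Effective Round Trip Time}
Route $k$ and its clients have \emph{level} $\lceil\log_2\Delta_k\rceil$. Let $p_j$ be the fraction of clients of level $j$, and let $\bar j$ be the highest level. The \emph{effective RTT} is
\begin{align}
D=D(p)=\max_z\Bigg(\sum_m4^m\Big(\sum_{j\ge m}p_jz_{jm}\Big)^2\Bigg)^{1/2},\label{D}
\end{align}
where the maximum is over nonnegative arrays $(z_{jm})_{0\le m\le j\le\bar j}$ such that
\begin{align}
\sum_mz_{jm}^2\le1\quad\text{for every }j,\qquad\sum_{j,m}4^{m-j}z_{jm}^2\le1.\label{Z}
\end{align}
Informally, $2^mz_{jm}$ is the part of the gradient error of level $j$ that fluctuates on the time scale $2^m$. Errors on one scale can add up, whereas errors on different scales are orthogonal. The first constraint says that smoothness limits how fast each error changes. The second says that the path of the model cannot be unpredictable at all levels at once.

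We compare $D$ with the mean and the weak-$\ell_1$ average of the clients' RTTs,
\begin{align*}
\bar\Delta=\frac1N\sum_kR_k\Delta_k,\qquad\Lambda=\max_k\frac{\Delta_k}{N}\sum_{k':\,\Delta_{k'}\ge\Delta_k}R_{k'}.
\end{align*}
These satisfy $\Lambda\le\bar\Delta\le\Drms\le\Dmax$.

\begin{lemma}\label{Dlemma}
(a) Every route plan satisfies $\bar\Delta/\Lambda\le\min\{K,1+\ln N\}$ and
\begin{align*}
\tfrac{\sqrt3}{2}\Lambda\le D\le\min\Big\{2\bar\Delta,\ 3\Lambda\sqrt{\log_2(4\bar\Delta/\Lambda)}\Big\}.
\end{align*}
(b) If any two distinct occupied levels differ by at least $\log_2K$, then $D\le4\Lambda$.

\noindent(c) Let $\Delta_0\ge1$ be a power of two, and let $R_k=2^{K-k}$ and $\Delta_k=2^k\Delta_0$ for $k=1,\dots,K$. Then $\Lambda=2\Delta_0$ and, as $K\to\infty$,
\begin{align*}
\frac D\Lambda=\Theta(\sqrt{\log\log N}),\quad\frac{\bar\Delta}\Lambda=\Theta(\log N),\quad\frac{\Drms}\Lambda=\Theta(\sqrt N),\quad\frac{\Dmax}\Lambda=\Theta(N).
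\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{pD}.
\end{proof}

\subsection{FedEx-Predict}
The parameters are a learning rate $\eta$, a batch size $h\ge1$, a payload parameter $M\ge1$ and a cutoff $\tau>0$. Both $h$ and $M$ are powers of two. Only the routes with $\Delta_k\le\tau$ are used, and $\mathcal N_\tau$ denotes their clients. The default is $\tau=\Dmax$, which uses every route.

The transporters fly without waiting. The server works in rounds of $6h$ slots, and round $0$ begins at time $12\tau$. Set $x^r=x^0$ for $r\le0$. At the end of round $r\ge0$, the server computes
\begin{align}
x^{r+1}=x^r-\eta g^r,\qquad g^r=\frac1N\sum_{i\in\mathcal N_\tau}g_i^r.
\end{align}
Write $\hat\nabla f_i(x)$ for an average of $h$ fresh stochastic gradients at $x$. For a client $i$ of level $j$, the vector $g_i^r$ is obtained as follows.
\begin{itemize}
\item If $2^j\le h$, the server sends $x^r$ at the start of round $r$, and $g_i^r=\hat\nabla f_i(x^r)$.
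\item If $2^j>h$, put $n_j=2^j/h$, $d_j=2n_j$ and $q_j=\max\{1,n_j/M\}$. The \emph{predicted model} is
\begin{align}
y_j^r=2x^{r-d_j}-x^{r-2d_j}.
\end{align}
When $r$ is a multiple of $q_j$, the client computes
\begin{align}
g_i^r=\hat\nabla f_i(y_j^r)+\big[\hat\nabla f_i(x^{r-d_j})-\hat\nabla f_i(y_j^{r-d_j})\big].\label{est}
\end{align}
For other $r$, the server reuses $g_i^r=g_i^{r-1}$. The bracket in \eqref{est} estimates the error of the prediction made $d_j$ rounds earlier.
\item In the second case the requests are sent in blocks. For $b=0,1,\dots$, the points needed for rounds $bn_j,\dots,(b+1)n_j-1$ are sent at the start of round $(b-1)n_j$. They are known by then, because $r-d_j<(b-1)n_j$ for these rounds.
\end{itemize}

Every reply arrives in time. A request waits at most $\Delta_k$ slots for a departure, a finished reply waits at most $\Delta_k$ slots for pickup, and the two flight legs total $\Delta_k$. In the first case the reply therefore takes at most $3\Delta_k+h\le6h$ slots. In the second case it takes at most $3\Delta_k+3hn_j\le6hn_j$ slots, which is $n_j$ rounds. In particular, successive jobs of a client do not overlap. A request holds at most $3M$ vectors, and the replies, summed along the route, hold at most $M$.

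\section{Convergence Analysis}
\subsection{Assumptions}
\begin{assumption}[Smoothness]\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Stochastic Gradients]\label{a2}
Each stochastic gradient uses a fresh independent sample. For all $i$ and $x$, it satisfies $\E\tilde\nabla f_i(x)=\nabla f_i(x)$ and $\E\|\tilde\nabla f_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}
The analysis in \cite{fedex} also needs the next assumption. We use it only when some routes are left out.
\begin{assumption}[Bounded Gradient]\label{a3}
$\E\|\tilde\nabla f_i(x)\|^2\le G^2$ for all $i$ and $x$.
\end{assumption}

\subsection{Convergence Bound}
Let $\bar g_i^r$ be defined like $g_i^r$, at the same points, with exact gradients in place of mini-batch averages. The error due to delay is bounded by the movement of the model along any trajectory.

\begin{lemma}\label{delay}
Under Assumption~\ref{a1}, every sequence $(x^r)_{r\in\mathbb Z}$ with finitely many nonzero increments satisfies
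\begin{align*}
\sum_r\Big\|\frac1N\sum_{i\in\mathcal N_\tau}\big(\nabla f_i(x^r)-\bar g_i^r\big)\Big\|^2\le\frac{L^2}{h^2}\Big(68D+\frac{14\bar\Delta}{M}\Big)^2\sum_r\|x^r-x^{r-1}\|^2.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{pdelay}.
\end{proof}

\begin{theorem}\label{upper}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and take $\eta=1/(2L)$, $h\ge100(D+\bar\Delta/M)$ and $\tau=\Dmax$. FedEx-Predict completes $Q$ rounds in $12\tau+6hQ$ slots, and
\begin{align}
\frac1Q\sum_{r=0}^{Q-1}\E\|\nabla f(x^r)\|^2\le\frac{4LF}{Q}+\frac{9\sigma^2}{Nh}.
\end{align}
If Assumption~\ref{a3} also holds, the same is true for every $\tau>0$ after adding $3G^2\Lambda^2/\tau^2$ to the right-hand side.
\end{theorem}
\begin{proof}
See Appendix~\ref{pupper}.
\end{proof}

\begin{remark}\label{tuning}
Let $\epsilon^2\le LF$ and $Q=\lceil12LF/\epsilon^2\rceil$. Take the least powers of two with $M\ge\bar\Delta/\Lambda$ and $h\ge100(D+\bar\Delta/M)+27\sigma^2/(N\epsilon^2)$, and output one of $x^0,\dots,x^{Q-1}$ uniformly at random. Since $\bar\Delta/M\le\Lambda=O(D)$, this gives the upper bound in \eqref{main}. Compared with \eqref{old2}, the longest RTT is paid only once.
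\end{remark}

\begin{remark}
Under the assumptions of \cite{fedex}, the cutoff $\tau=\min\{\Dmax,3G\Lambda/\epsilon\}$ gives the time
\begin{align*}
O\left(\min\Big\{\Dmax,\frac{G\Lambda}{\epsilon}\Big\}+\frac{LFD}{\epsilon^2}+\frac{LF\sigma^2}{N\epsilon^4}\right).
\end{align*}
The first two terms total at most $\epsilon^2/(LF)+2\epsilon/G$ times the first term of \eqref{old1}. Hence for $\epsilon\le\min\{G,\sqrt{LF}\}$ the bound is never worse than \eqref{old1} up to a constant, and the ratio of the delay terms tends to zero with $\epsilon$.
\end{remark}

\begin{remark}\label{payload}
FedEx-Async carries one model each way, whereas Remark~\ref{tuning} uses $M\le2\min\{K,1+\ln N\}$. In the physical model of \cite{fedex}, this multiplies the hovering time and the associated energy by $O(M)$, and leaves the flight time unchanged. If hovering dominates the RTT, one can take $M=1$. Theorem~\ref{upper} then gives the upper bound in \eqref{main} with $\bar\Delta$ in place of $D$. We do not claim that this is optimal for a constant payload.
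\end{remark}

\subsection{Lower Bound}
We turn a maximizer of \eqref{D} into a hard instance. Its variables are a clock, and \emph{tokens} and \emph{keys} attached to dyadic intervals of clock values. The faster half of the clients can discover a key only when they hold a token for a nearby clock value. A client in the slower half can discover a token only when it holds the key of its own level for that interval. As a result, the clock advances at bounded speed. Clients of several levels push on the same token, and these pushes add up to a gradient of order $D$.

\begin{lemma}\label{hard}
There is an absolute constant $C_1$ such that every route plan admits a number $A\ge D/4$ with the following property. For each power of two $S\ge2^{\bar j+1}$, there is a distribution over losses $f_1,\dots,f_N$ with $C_1$-Lipschitz gradients and $f(0)-\inf f\le10AS$ on which every algorithm, given exact gradients and time $T\le S/12$, has
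\begin{align*}
\Pr\big(\|\nabla f(\hat x)\|\ge A/20\big)\ge1/2.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{phard}.
\end{proof}

\begin{theorem}\label{lower}
There are absolute constants $c_0,c>0$ such that, for every route plan, all $L,F>0$ and $\sigma\ge0$, and all $0<\epsilon^2\le c_0LF$,
\begin{align*}
T^*(\epsilon)\ge c\left(\Dmax+\frac{LFD}{\epsilon^2}+\frac{LF\sigma^2}{N\epsilon^4}\right).
\end{align*}
Together with Theorem~\ref{upper}, this proves \eqref{main}.
\end{theorem}
\begin{proof}
See Appendix~\ref{plower}.
\end{proof}

\begin{remark}
For $\sigma=0$ and small $\epsilon$, the routes of Lemma~\ref{Dlemma}(c) require time of order $LF\Lambda\sqrt{\log\log N}/\epsilon^2$, while those of Lemma~\ref{Dlemma}(b) require only order $LF\Lambda/\epsilon^2$. Theorem~\ref{lower} concerns unrestricted dimension and does not impose Assumption~\ref{a3}.
\end{remark}

\section{Client Assignment and Route Planning}
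In \cite{fedex}, the route plan is chosen under energy constraints to minimize $\Dmax$ or $\sum_kR_k\Delta_k^2$. The last term of \eqref{main} does not depend on the plan. Therefore, within any family of feasible plans with given RTTs, a minimizer of
\begin{align}
\Dmax+LFD/\epsilon^2\label{plan}
\end{align}
combined with FedEx-Predict is within an absolute constant of the best pair of plan and algorithm.

The cost \eqref{plan} is easy to evaluate. In the variables $w_{jm}=z_{jm}^2$ the constraints \eqref{Z} are linear, and $D^2$ is the maximum of the concave function $\sum_m4^m\sum_{j,j'\ge m}p_jp_{j'}\sqrt{w_{jm}w_{j'm}}$. This is a convex program in $O((1+\log\Dmax)^2)$ variables, so \eqref{plan} can serve as the cost in the Gibbs sampler of \cite{fedex}. By Lemma~\ref{Dlemma}(a), replacing $D$ by $\Lambda$ loses a factor of at most $O(\sqrt{\log(2\min\{K,1+\ln N\})})$.

The earlier objectives can rank RTT profiles very differently. Both prefer a profile in which every RTT equals $\sqrt N\Delta_0$ to the profile of Lemma~\ref{Dlemma}(c). Yet the effective RTT of the former is larger by a factor of order $\sqrt{N/\log\log N}$.

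\section{Conclusion}
We have determined, up to an absolute constant, the time needed for non-convex FL through mobile transporters on any fixed route plan. After one start-up delay, the routes matter only through the effective RTT. Prediction with error correction attains this time, and no randomized algorithm does better. The optimal time under a constant payload, under a small gradient bound, or with routes that change during training remains open.

\appendices
\section{Proof of Lemma \ref{Dlemma}}\label{pD}
The constraints \eqref{Z} do not involve $p$, so $D(p)$ is subadditive on nonnegative vectors $p$. For every such $p$ and every $m$,
\begin{align}
\max\Big\{2^mp_m,\ \tfrac{\sqrt3}{2}\,2^m\sum_{j\ge m}p_j\Big\}\le D(p)\le\sum_j2^jp_j.\label{basic}
\end{align}
For the lower bounds, take either $z_{mm}=1$ or $z_{jm}=\sqrt3/2$ for all $j\ge m$, with all other entries zero. The upper bound is the triangle inequality over $j$, since $\sum_{m\le j}4^mz_{jm}^2\le4^j$.

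(a) We have $R_k\Delta_k/N\le\Lambda$, and the $i$-th largest client RTT is at most $\Lambda N/i$. Summing gives the two bounds on $\bar\Delta/\Lambda$. A route of level $j$ has $\Delta_k\le2^j<2\Delta_k$. Hence $2^jp_j\le2\Lambda$, and \eqref{basic} gives $\frac{\sqrt3}2\Lambda\le D\le2\bar\Delta$.

Fix an integer $n\ge1$ and split the inner sum of \eqref{D} at $j=m+n$. By Cauchy--Schwarz and the second constraint,
\begin{align}
\sum_m\Big(\sum_{m\le j<m+n}2^jp_j\,2^{m-j}z_{jm}\Big)^2\le4\Lambda^2n.\label{near}
\end{align}
By the triangle inequality and the first constraint, the terms with $j\ge m+n$ contribute at most $\sum_jp_j2^{j-n}\le2^{1-n}\bar\Delta$ to $D$. Thus $D\le2\Lambda\sqrt n+2^{1-n}\bar\Delta$. Now take $n=\lceil\log_2(2\bar\Delta/\Lambda)\rceil$.

(b) Take $n=\max\{1,\lceil\log_2K\rceil\}$. Each inner sum in \eqref{near} has at most one nonzero term, so the factor $n$ disappears. Hence $D\le2\Lambda+2\bar\Delta/K\le4\Lambda$.

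(c) Here $N=2^K-1$. Direct computation gives $\Lambda=2\Delta_0$, $\bar\Delta=K(N+1)\Delta_0/N$, $\Drms^2=2(N+1)\Delta_0^2$ and $\Dmax=(N+1)\Delta_0$. The upper bound on $D$ follows from (a).

For the lower bound, let $n=1+\lfloor\frac12\log_2K\rfloor$. The $K$ occupied levels are consecutive and satisfy $2^jp_j\ge\Delta_0$. Form $\lfloor K/n\rfloor\ge K/(2n)$ disjoint groups of $n$ consecutive occupied levels. For $j$ in a group with lowest level $m$, set $z_{jm}=2^{j-m}/\sqrt K\le1$, and set all other entries to zero. This array satisfies \eqref{Z}, and each group contributes at least $n^2\Delta_0^2/K$ to $D^2$. Hence $D^2\ge n\Delta_0^2/2\ge\frac14\Delta_0^2\log_2K$. \qed

\section{Proof of Lemma \ref{delay}}\label{pdelay}
For a vector sequence $a$, let $\|a\|_2^2=\sum_r\|a^r\|^2$ and $\hat a(\omega)=\sum_ra^re^{-\ii r\omega}$. We use Parseval's identity with the measure $d\omega/2\pi$ on $[-\pi,\pi]$. Put $u^r=x^r-x^{r-1}$ and $U=L\|u\|_2$. We may assume that $U>0$.

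Levels with $2^j\le h$ contribute no error, so $j$ ranges over the other levels represented in $\mathcal N_\tau$. Let $N\tilde p_j\le Np_j$ be the number of clients of level $j$ in $\mathcal N_\tau$, and let $\phi_j$ be the average of their losses. Define
\begin{align*}
e_j^r=\nabla\phi_j(x^r)-\nabla\phi_j(y_j^r),\qquad\gamma_j^r=\nabla\phi_j(y_j^r)+e_j^{r-d_j}.
\end{align*}
The error in the lemma equals $a^r+b^r$, where
\begin{align*}
a^r=\sum_j\tilde p_j\big(e_j^r-e_j^{r-d_j}\big),\qquad b^r=\sum_j\tilde p_j\big(\gamma_j^r-\gamma_j^{q_j\lfloor r/q_j\rfloor}\big).
\end{align*}
The increments of $y_j$ have $\ell_2$ norm at most $3\|u\|_2$. So those of $e_j$ and $\gamma_j$ have norm at most $4U$ and $7U$, respectively. The $j$-th difference in $b^r$ is a sum of at most $q_j-1\le n_j/M$ consecutive increments ending at $r$. Therefore
\begin{align}
\|b\|_2\le\sum_jp_j\frac{7Un_j}{M}\le\frac{14\bar\Delta U}{hM}.\label{hold}
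\end{align}

The sequence $w_j^r=x^r-y_j^r$ is finitely supported, and $(1-e^{-\ii\omega})\hat w_j=(1-e^{-\ii d_j\omega})^2\hat u$. Put $\theta_j=d_j|\omega|$. We have $|1-e^{-\ii\omega}|\ge2|\omega|/\pi$ and $|1-e^{-\ii d_j\omega}|\le\min\{2,\theta_j\}$. The $\theta_j$ lie in a geometric progression of ratio $2$, so for $\omega\ne0$,
\begin{align*}
\sum_j\frac{\|\hat w_j(\omega)\|^2}{d_j^2}\le\frac{\pi^2}4\sum_j\min\{\theta_j^2,16\theta_j^{-2}\}\,\|\hat u(\omega)\|^2\le\frac{8\pi^2}3\|\hat u(\omega)\|^2.
\end{align*}
Integrating and using $\|e_j^r\|\le L\|w_j^r\|$ gives
\begin{align}
\sum_j\|e_j\|_2^2/d_j^2\le36U^2.\label{sq}
\end{align}

For each integer $m\ge\log_2h$, put $d_m=2^{m+1}/h$ and $\Omega_m=\{\omega:\pi/d_m<|\omega|\le2\pi/d_m\}$. These bands partition $[-\pi,\pi]\setminus\{0\}$. Let $E_{jm}$ be the $L^2$ norm of $\hat e_j$ on $\Omega_m$. On this band $|1-e^{-\ii\omega}|\ge2/d_m$, so the bound on the increments of $e_j$ yields
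\begin{align}
\sum_mE_{jm}^2/d_m^2\le4U^2.\label{inc}
\end{align}
Set $z_{jm}=E_{jm}/(6Ud_m)$ for $\log_2h\le m\le j$, and set all other entries to zero. By \eqref{inc} and \eqref{sq}, this array satisfies the two constraints in \eqref{Z}.

We have $\hat a=\sum_j\tilde p_j(1-e^{-\ii d_j\omega})\hat e_j$. On $\Omega_m$, the factor in parentheses has modulus at most $\min\{2,2\pi2^{j-m}\}$. Also $p_j\le2D/(hd_j)$ by \eqref{basic}. Hence
\begin{align*}
\|\hat a\|_{L^2(\Omega_m)}&\le2\sum_{j\ge m}p_jE_{jm}+2\pi\sum_{j<m}2^{j-m}p_jE_{jm}\\
&\le\frac{24U}h\,2^m\sum_{j\ge m}p_jz_{jm}+\frac{4\pi D}{\sqrt3\,h}\Big(\sum_j\frac{E_{jm}^2}{d_j^2}\Big)^{1/2},
\end{align*}
where the last step uses Cauchy--Schwarz. Taking the $\ell_2$ norm over $m$ and applying \eqref{D} and \eqref{sq}, we get $\|a\|_2\le(24+24\pi/\sqrt3)DU/h\le68DU/h$. Adding \eqref{hold} proves the lemma. \qed

\section{Proof of Theorem \ref{upper}}\label{pupper}
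Smoothness of $f$ and the choice $\eta=1/(2L)$ give
\begin{align}
f(x^{r+1})\le f(x^r)-\frac{\|\nabla f(x^r)\|^2}{4L}-\frac L2\|x^{r+1}-x^r\|^2+\frac{\|g^r-\nabla f(x^r)\|^2}{4L}.\label{descent}
\end{align}
Write $g^r-\nabla f(x^r)=v_1^r+v_2^r-v_3^r$, where
\begin{align*}
v_1^r=\frac1N\sum_{i\in\mathcal N_\tau}\big(\bar g_i^r-\nabla f_i(x^r)\big),\quad v_2^r=\frac1N\sum_{i\in\mathcal N_\tau}(g_i^r-\bar g_i^r),\quad v_3^r=\frac1N\sum_{i\notin\mathcal N_\tau}\nabla f_i(x^r).
\end{align*}
Apply Lemma~\ref{delay} to the realized trajectory, extended by $x^r=x^Q$ for $r>Q$. The choice of $h$ gives
\begin{align*}
\sum_{r=0}^{Q-1}\|v_1^r\|^2\le\frac{L^2}2\sum_{r=0}^{Q-1}\|x^{r+1}-x^r\|^2.
\end{align*}

For fixed $r$, the vector $Nhv_2^r$ is a signed sum of at most $3Nh$ single-sample errors. The schedule is deterministic, and every query point is determined by samples drawn earlier. In chronological order these errors are therefore martingale differences, and $\E\|v_2^r\|^2\le3\sigma^2/(Nh)$.

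If $\tau\ge\Dmax$, then $v_3^r=0$. Otherwise, the definition of $\Lambda$ shows that at most a fraction $\Lambda/\tau$ of the clients is left out. Assumption~\ref{a3} then gives $\|v_3^r\|\le G\Lambda/\tau$.

Sum \eqref{descent} over $r$ and use $\|v_1+v_2-v_3\|^2\le3(\|v_1\|^2+\|v_2\|^2+\|v_3\|^2)$. The terms in $v_1$ are absorbed by the movement terms, because $3L/8\le L/2$. Taking expectations and multiplying by $4L/Q$ proves both claims. \qed

\section{Proof of Lemma \ref{hard}}\label{phard}
Throughout, $C$ denotes absolute constants.

\subsection{Roles and Weights}
List the clients route by route in order of nondecreasing RTT, and within each route in visiting order. Call the first $\lfloor N/2\rfloor$ clients \emph{hubs} and the others \emph{outer} clients. The hubs form a fraction $\alpha\in[1/3,1/2]$ of all clients. On every route they are visited before the outer clients.

Let $Np'_j$ be the number of outer clients of level $j$, let $j_*$ be their lowest level, and put $D'=D(p')$. By \eqref{basic}, $D(p-p')\le2^{j_*}/2\le2D'/\sqrt3$. Subadditivity gives $D\le3D'$.

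Take a maximizer $z$ for $D'$. Set to zero its rows with $p_j'=0$ and its columns with $2^m<D'/2$. Column $m$ contributes at most $4^m$ to $D'^2$, so this removes at most $D'^2/3$. With the new array, define
\begin{align*}
A_m=2^m\sum_jp'_jz_{jm},\qquad A^2=\sum_mA_m^2,\qquad\ell_0=\min\{2^m:A_m>0\}.
\end{align*}
Then $D/4\le\sqrt{2/3}\,D'\le A\le D'\le2\ell_0\le S$. Define the weights
\begin{align*}
W_m=\frac{A_m^2}{A^2},\qquad\mu_{jm}=\frac{A_m2^mp'_jz_{jm}}{A^2},\qquad B_j=\sum_m\big(\mu_{jm}+4^{m-j}z_{jm}^2\big).
\end{align*}
They satisfy $\sum_j\mu_{jm}=W_m$, $\sum_mW_m=1$ and, by \eqref{Z}, $\sum_jB_j\le2$.

Let $\mathcal D_m$ be the set of dyadic intervals $[n2^m,(n+1)2^m)$ contained in $[0,S)$. The variable $\xi=(s,X,Y)$ consists of the following real coordinates:
\begin{itemize}
\item a clock $s$;
\item a token $X_I$ for each $I\in\mathcal D_m$ with $W_m>0$;
\item a key $Y_J$ for each $J\in\mathcal D_j$ with $B_j>0$.
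\end{itemize}
All these intervals have length at least $\ell_0$. For $I\in\mathcal D_m$ and $J\in\mathcal D_j$, we write $W_I,B_J,\mu_{JI},z_{JI}$ for $W_m,B_j,\mu_{jm},z_{jm}$. Sums over pairs $I\subseteq J$ include only those with $z_{JI}>0$. Gradients in $\xi$ refer to the Euclidean norm
\begin{align*}
\|\xi\|^2=s^2+\sum_IW_IX_I^2+\sum_JB_JY_J^2.
\end{align*}
Thus a function $H$ has $\|\nabla H\|^2=(\partial_sH)^2+\sum_I(\partial_{X_I}H)^2/W_I+\sum_J(\partial_{Y_J}H)^2/B_J$.

\subsection{The Global Loss}
Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,1/8]$, equals $1$ on $[7/8,\infty)$, and has $\Gamma'\le2$. Put $\ell=\ell_0/2000$. For an interval $I$, let $(I^-,I^+)$ be the concentric interval of length $3|I|$. Define
\begin{align*}
\Phi(v)&=\int_{-\infty}^v\Gamma(1+w)\Gamma(1-w)\,dw,&\psi(v)&=\ell\,\Phi(v/\ell),\\
\Psi_I(v)&=\int_0^v(1-\psi'(w))\,\Gamma(2-w/|I|)\,dw,&\Gamma_I(v)&=\Gamma(v/|I|),\\
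\rho_I(s)&=\Gamma_I(s-I^-)\,\Gamma_I(I^+-s),&\rho_0(s)&=\Gamma(1-s/\ell_0).
\end{align*}
The functions $\psi$ and $\Psi_I$ are nondecreasing, with $0\le\psi\le2\ell$ and $\Psi_I\le2|I|$. Moreover,
\begin{align}
\psi'(v)+\Psi_I'(v)=1\qquad\text{for all }v\le|I|.\label{one}
\end{align}
The window $\rho_I$ equals $1$ on $I$, is supported inside $(I^-,I^+)$, and has $|\rho_I'|\le2/\ell_0$. Now let
\begin{align*}
P&=\rho_0(s)+\sum_IW_I\rho_I(s)\Gamma_I(X_I),\\
V&=P\sum_JB_J\rho_J(s)\psi(Y_J)+\sum_{I\subseteq J}\mu_{JI}\rho_I(s)\Gamma_J(Y_J)\psi(X_I),\\
H&=\frac s2-\int_0^s\rho_0-\sum_IW_I\Gamma_I(X_I)\int_{-\infty}^s\rho_I-\sum_IW_I\Psi_I(X_I)-\sum_JB_J\Psi_J(Y_J)-V.
\end{align*}
Every term of $H$ is nonincreasing in each token and each key. Also $\partial_sH=\frac12-P-\partial_sV$.

Call an interval $I$ \emph{active} if $I^-<s<I^+$. At most three intervals of each length are active, so
\begin{align}
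\sum_{I\text{ active}}W_I\le3,\quad\sum_{J\text{ active}}B_J\le6,\quad\sum_{\text{active }I\subseteq J}\mu_{JI}\le3B_J,\quad\sum_{J\supseteq I}\mu_{JI}=W_I.\label{active}
\end{align}
Hence $P\le4$ and $|\partial_sP|\le8/\ell_0$. The two sums in $V$ are at most $12\ell$ and $6\ell$, and their $s$-derivatives are at most $24\ell/\ell_0$ and $12\ell/\ell_0$ in modulus. It follows that
\begin{align}
0\le V\le54\ell\le\ell_0,\qquad|\partial_sV|\le204\ell/\ell_0\le1/8.\label{Vb}
\end{align}
We have $s/2-\int_0^s\rho_0\ge-\ell_0$, $\sum_IW_I|I|=S$ and $\sum_JB_J|J|\le2S$. Therefore $H\ge-\ell_0-3S-2S-4S-\ell_0$. Since $H(0)\le0$,
\begin{align}
H(0)-\inf H\le10S.\label{gap}
\end{align}

\subsection{The Gradient Stays Large}
We claim that
\begin{align}
\|\nabla H(\xi)\|>1/16\quad\text{whenever }\Gamma_I(X_I)=0\text{ for all tokens with }I^+>S.\label{large}
\end{align}
Suppose instead that $\|\nabla H\|\le1/16$ at such a point. The formula for $\partial_sH$ and \eqref{Vb} give $1/4\le P\le3/4$. Since $P\ge1$ for $s\le0$ and $P=0$ for $s\ge S$, we have $0<s<S$. Let $I_m\in\mathcal D_m$ and $J_j\in\mathcal D_j$ be the intervals that contain $s$.

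Let $\mathcal B$ be the set of levels with $B_j>0$ and $Y_{J_j}<2^j$. For $j\in\mathcal B$ and $J=J_j$, monotonicity and \eqref{one} give
\begin{align*}
-\partial_{Y_J}H\ge B_j\big(\Psi_J'(Y_J)+P\psi'(Y_J)\big)\ge B_j/4.
\end{align*}
Thus $\sum_{j\in\mathcal B}B_j\le16\|\nabla H\|^2\le1/16$.

Let $\mathcal M$ be the set of scales with $W_m>0$ and $X_{I_m}<2^m$. The other scales have total weight at most $P$, so $\sum_{m\in\mathcal M}W_m\ge1/4$. For $m\in\mathcal M$ and $I=I_m$, we get in the same way
\begin{align*}
-\partial_{X_I}H\ge W_m\Psi_I'(X_I)+\psi'(X_I)\sum_{j\notin\mathcal B}\mu_{jm}\ge W_m-\sum_{j\in\mathcal B}\mu_{jm}.
\end{align*}
Sum this over $m\in\mathcal M$. Since $\sum_m\mu_{jm}\le B_j$, the right-hand sides total at least $1/4-1/16=3/16$. By Cauchy--Schwarz and $\sum_mW_m=1$, the left-hand sides total at most $\|\nabla H\|\le1/16$. This contradiction proves \eqref{large}.

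\subsection{The Local Losses}
Put $\lambda_{JI}=|I|z_{JI}/\sqrt{W_I}$. Outer clients of level $j$ receive $H_j$ and hubs receive $\Hh$, where
\begin{align*}
H_j&=-\sum_{J\in\mathcal D_j}\sum_{I\subseteq J}W_I\lambda_{JI}^2\,\rho_I(s)\,\Gamma_J(Y_J)\,\Phi(X_I/\lambda_{JI}),\\
\Hh&=\frac1\alpha\Big(AH-\sum_jp_j'H_j\Big).
\end{align*}
The average of the $N$ losses is $AH$. Each loss is a finite sum of smooth terms with bounded gradients, so all their gradients are bounded by some $\mathcal G<\infty$.

We next show that these gradients are $C$-Lipschitz. Dots denote derivatives along a direction $\dot\xi$. Consider a product of at most four factors $\theta_a(v_a/\lambda_a)$, where each $v_a$ is a coordinate and $\theta_a,\theta_a',\theta_a''$ are bounded by absolute constants. By the product rule, its second derivative has modulus at most $C\sum_a\dot v_a^2/\lambda_a^2$. Since $W_I\lambda_{JI}^2=|I|^2z_{JI}^2$, this gives
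\begin{align*}
|\ddot H_j|\le C\sum_{J\in\mathcal D_j}\ \sum_{\text{active }I\subseteq J}\Big(z_{JI}^2\dot s^2+\frac{|I|^2}{|J|^2}z_{JI}^2\dot Y_J^2+W_I\dot X_I^2\Big)\le3C\|\dot\xi\|^2.
\end{align*}
The last step uses the first constraint in \eqref{Z} and the definition of $B_j$.

After expanding $P$, each term of $V$ is its weight times $\ell$ times such a product, with all $\lambda_a\ge\ell$. Hence
\begin{align*}
\ell|\ddot V|\le{}&C\sum_{J\text{ active}}B_J(\dot s^2+\dot Y_J^2)+C\sum_{I,J\text{ active}}W_IB_J(\dot s^2+\dot X_I^2+\dot Y_J^2)\\
&+C\sum_{I\text{ active}}\sum_{J\supseteq I}\mu_{JI}(\dot s^2+\dot X_I^2+\dot Y_J^2).
\end{align*}
By \eqref{active}, this is at most $C\|\dot\xi\|^2$. The second derivative of $\Gamma_I(X_I)\int_{-\infty}^s\rho_I$ has modulus at most $C(\dot X_I^2+\mathbf 1_{\{I\text{ active}\}}\dot s^2)/|I|$. Finally, $|\Psi_I''|$ and $|\rho_0'|$ are at most $C/\ell$. Therefore $|\ddot H|\le C\|\dot\xi\|^2/\ell$. Since $A/\ell\le4000$, $\alpha\ge1/3$ and $\sum_jp_j'\le1$, the gradient of $\Hh$ is $C$-Lipschitz too.

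\subsection{What Each Loss Reveals}
Let $\delta=\frac18\min\{\ell,\min\lambda_{JI}\}>0$, the inner minimum being over pairs with $z_{JI}>0$. On $(-\delta,\delta)$, all the functions $\Gamma_I$ and $\Psi_I'$ vanish, while $\psi'=1$ and $\Phi'(\cdot/\lambda_{JI})=1$. Note also that $p_j'W_I\lambda_{JI}=A\mu_{JI}$ for $J\in\mathcal D_j$. Consequently,
\begin{align}
|X_I|<\delta&\ \Longrightarrow\ \partial_{X_I}H_j=-W_I\lambda_{JI}\rho_I(s)\Gamma_J(Y_J),\quad\partial_{X_I}\Hh=0,\label{tok}\\
|Y_J|<\delta&\ \Longrightarrow\ \partial_{Y_J}H_j=0,\quad\partial_{Y_J}\Hh=-(A/\alpha)B_JP\rho_J(s).\label{key}
\end{align}
In \eqref{tok}, $J$ is the interval of $\mathcal D_j$ that contains $I$, and the derivative is zero if no such pair occurs in $H_j$.

Let $\mathcal A(a,a')$ consist of the clock, the keys with $J^-\le a$, and the tokens with $I^+\le a'$. Call $\xi$ \emph{confined} to a set of coordinates if all its other coordinates have modulus less than $\delta$. The confined points form an open product of intervals. We have two facts.
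\begin{itemize}
\item[(i)] If $a\ge\ell_0$, then on the points confined to $\mathcal A(a,a)$, the loss $\Hh$ depends only on the coordinates in that set.
\item[(ii)] If $a'\ge a+3\cdot2^j$, the same holds for $H_j$ and $\mathcal A(a,a')$.
\end{itemize}
In both cases it suffices to check that the other partial derivatives vanish. For (i), the tokens are covered by \eqref{tok}. If a key has $J^->a$ and $\rho_J(s)>0$, then $s>a$. Every term of $P$ is then zero, and \eqref{key} applies. For (ii), the keys are covered by \eqref{key}. If a token has $I^+>a'$ and $I\subseteq J\in\mathcal D_j$, then $J^-\ge I^+-3\cdot2^j>a$. So $\Gamma_J(Y_J)=0$, and \eqref{tok} applies.

\subsection{Random Embedding}
Index the coordinates of $\xi$ by $\nu$, and let $w_\nu$ be their weights in the norm. The model $x$ has one block $x_\nu\in\mathbb R^n$ for each $\nu$. Draw independent uniform unit vectors $u_\nu\in\mathbb R^n$. The map $\mathcal U\xi=(\sqrt{w_\nu}\,\xi_\nu u_\nu)_\nu$ is an isometry, with adjoint $(\mathcal U^*x)_\nu=\langle u_\nu,x_\nu\rangle/\sqrt{w_\nu}$.

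For a radius $R$, put $\Pi(x)=\Gamma(3-\|x\|/R)\,x$ and $\xi(x)=\mathcal U^*\Pi(x)$. The map $\Pi$ is the identity near the ball $\|x\|\le2R$, and $\|\Pi\|\le3R$. Its first two derivatives are bounded by $C$ and $C/R$ in every dimension. If $H_{(i)}$ is the loss assigned to client $i$, set
\begin{align*}
f_i(x)=H_{(i)}(\xi(x))+\tfrac12(\|x\|-R)_+^2.
\end{align*}
For $R\ge\mathcal G$, each $\nabla f_i$ is $C_1$-Lipschitz with $C_1$ absolute. By \eqref{gap}, $f(0)-\inf f\le10AS$. We claim that for all large $R$, chosen independently of $n$,
\begin{align}
\|\nabla H(\xi(x))\|>1/16\ \Longrightarrow\ \|\nabla f(x)\|\ge A/20.\label{transfer}
\end{align}

First, $\sum_\nu\xi_\nu\partial_\nu H\ge-\kappa$ everywhere, for some finite $\kappa$. Indeed, all partial derivatives are bounded. Those in a token or key are nonpositive and vanish once that coordinate exceeds $2S$. Also $\partial_sH=\frac12\operatorname{sign}s$ for $|s|\ge2S$.

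If $\|x\|\le2R$, then $\nabla f(x)=A\,\mathcal U\nabla H+\beta x$, where $\beta\ge0$, and $\beta=0$ for $\|x\|\le R$. Hence
\begin{align*}
\|\nabla f(x)\|^2\ge A^2\|\nabla H\|^2-2\beta A\kappa+\beta^2R^2\ge A^2\big(\|\nabla H\|^2-\kappa^2/R^2\big).
\end{align*}
If $\|x\|>2R$, then $\|\nabla f(x)\|\ge R-C\mathcal G$. In both cases \eqref{transfer} holds for large $R$, which we now fix.

\subsection{Information Flow}
Put $a_t=\ell_0+6t$. We give each node a set of \emph{allowed} coordinates that grows with time.
\begin{itemize}
\item At time $t$, the server and any transporter at the server have $\mathcal A(a_t,a_t)$.
\item For client $i$ on route $k$, put $t'=(t-o_i)_+$. At time $t$ it has $\mathcal A(a_{t'},a_{t'})$ if it is a hub, and $\mathcal A(a_{t'},a_{t'+\Delta_k})$ if it is outer.
\item Transporter $k$, after leaving at time $t_0$, has $\mathcal A(a_{t_0},a_{t_0})$ until it meets an outer client. From then until its return it has $\mathcal A(a_{t_0},a_{t_0+\Delta_k})$.
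\end{itemize}
Because hubs come first on every route, the two parties to any exchange have the same set. Because $6\Delta_k\ge3\cdot2^j$ on a route of level $j$, fact (i) or (ii) applies to every client at every time.

Consider a modified run, in which each query is answered after replacing $u_\nu$ by $0$ for every $\nu$ not yet allowed at the querying client. By induction over the events in time, the history of each node is a function of the algorithm's randomness and of the vectors $u_\nu$ allowed at that node. This includes the timing of visits, since a visit to client $i$ at time $t$ is decided at the server at time $t-o_i$. So everything that a node does before $\nu$ becomes allowed is independent of $u_\nu$.

Each fixed $v\in\mathbb R^n$ has $\E\langle u_\nu,v\rangle^2=\|v\|^2/n$. Fix $\nu$ and one query or output $x$. By Markov's inequality, the probability that $x$ is issued before $\nu$ is allowed and has $|\xi_\nu(x)|\ge\delta$ is at most $9R^2/(nw_\nu\delta^2)$. There are at most $N(S+1)$ queries, and the number of coordinates does not depend on $n$. Choose $n$ so large that, with probability at least $1/2$, $\xi(x)$ is confined to the relevant allowed set for every query and for the output.

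On this event, facts (i) and (ii) show that the modified and true losses agree near each query. By induction, the modified run is then the true run. Since $a_T\le\ell_0+S/2\le S$, the output satisfies the condition in \eqref{large}. Now \eqref{transfer} gives $\|\nabla f(\hat x)\|\ge A/20$. \qed

\section{Proof of Theorem \ref{lower}}\label{plower}
It suffices to bound $T^*(\epsilon)$ from below by a constant multiple of each of the three terms.

\emph{First term.} Let $d=1$ and $f_i(x)=Lx^2/2$ for all $i$. For one client on a longest route, add $\pm N\sqrt{2LF}\,x$ with a uniformly random sign. Then $f(0)-\inf f=F$. Before time $\Dmax$, the server's output is independent of the sign, so $\E|f'(\hat x)|^2\ge2LF>\epsilon^2$. Hence $T^*(\epsilon)\ge\Dmax$.

\emph{Second term.} Put $S_0=LFA/(16000C_1\epsilon^2)$, with $A\ge D/4$ from Lemma~\ref{hard}. If $S_0<2^{\bar j+1}$, then $T^*(\epsilon)\ge\Dmax\ge S_0/4$. Otherwise, let $S$ be the largest power of two not exceeding $S_0$. Replace the losses of Lemma~\ref{hard} by
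\begin{align*}
x\mapsto\frac{L\lambda^2}{C_1}f_i(x/\lambda),\qquad\lambda=\frac{40C_1\epsilon}{LA}.
\end{align*}
These losses are $L$-smooth, and the initial gap is at most $FS/S_0\le F$. At any time $T\le S/12$, the output has gradient norm at least $2\epsilon$ with probability at least $1/2$. By averaging, some fixed instance has $\E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$. Thus $T^*(\epsilon)\ge S_0/24$.

\emph{Third term.} We use the following result of Arjevani et al.\ \cite{arjevani}. There are absolute constants $c',c''>0$ with this property. If $\epsilon^2\le c'LF$, then every randomized algorithm that makes at most $c''LF\sigma^2/\epsilon^4$ queries has $\E\|\nabla f(\hat x)\|>\epsilon$ for some $L$-smooth $f$ with initial gap at most $F$ and some unbiased gradient oracle of variance at most $\sigma^2$.

When all clients hold the same loss and oracle, one machine can simulate $T$ slots of our system with at most $NT$ queries. Hence $T^*(\epsilon)\ge c''LF\sigma^2/(N\epsilon^4)$. Taking $c_0=\min\{1,c'\}$ completes the proof. \qed

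\end{document}
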